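# The Generalization Cost of Gradient Truncation: Tight Bounds for T-SGD and NT-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated SGD (T-SGD) discards the smallest components of each stochastic gradient, up to a fraction $\varepsilon^2$ of its squared norm. Noisy Truncated SGD (NT-SGD) then adds Gaussian noise. Zhou, Li and Banerjee bounded the generalization error of T-SGD on $n$ examples when $\varepsilon=O(1/n)$, and gave a bound for NT-SGD that improves as $\varepsilon$ grows. We find the worst-case generalization error of both methods on smooth convex Lipschitz losses, up to absolute constants.

With $n$ steps of size $1/\sqrt n$, T-SGD is as stable as SGD exactly when $\varepsilon=O(1/n)$, but it generalizes as well as SGD exactly when $\varepsilon=O(n^{-3/4})$. At $\varepsilon\asymp n^{-1/2}$, where the known convergence guarantee still applies, its generalization error can be a constant. For NT-SGD we obtain matching bounds at the noise levels covered by the earlier analysis, provided $\varepsilon\ge\tilde\Omega(n^{-1/2})$. The earlier dependence on the noise is unimprovable even for convex losses, while the worst-case error increases with the cut rate. The lower bounds use truncation to turn an arbitrarily small convex perturbation into a data-dependent drift of order $\varepsilon$.

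## 1 Introduction

Stochastic gradients of large models often have a few large components and many small ones, so dropping the small ones saves communication at little apparent cost. Zhou, Li and Banerjee (2021) studied a natural form of this idea. T-SGD keeps enough large components to retain a fraction $1-\varepsilon^2$ of the squared gradient norm. NT-SGD adds Gaussian noise of scale $\sigma$ after truncating.

Their analysis of $T$ steps gives different answers on how large the cut rate $\varepsilon^2$ may be. The convergence theorem allows $\varepsilon$ of order $1/\sqrt T$. The $O(T/n)$ generalization bound for T-SGD requires $\varepsilon=O(1/n)$. The bound for NT-SGD is proportional to $\sqrt{(1-\varepsilon^2)T}/(n\sigma)$, which suggests that truncation helps generalization. Since these are all upper bounds, they do not identify what truncation itself costs.

We measure this cost on smooth convex losses, where SGD generalizes well and any excess error is due to truncation. Let the losses be $G$-Lipschitz and $L$-smooth, let $\eta$ be the step size, and put
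$$H=\eta LT,\qquad \delta=\varepsilon H,\qquad M=\min\{\delta^2,\delta\},\qquad \nu=\frac{G\sqrt T}{n\sigma}.$$
In units of $G^2/L$, the worst-case generalization error of SGD is $\Theta(H/n)$. We first show that the corresponding quantity for T-SGD is
$$\Theta\Big(\frac Hn+M\min\Big\{1,\frac Tn\Big\}\Big).$$
Its uniform stability has the same form with $\delta$ in place of $M$. For small $\delta$, stability therefore charges $\delta$ for an effect whose true size is $\delta^2$. We also show that T-SGD can incur excess population risk of order $M$ on a problem where SGD incurs almost none.

Next, for NT-SGD we obtain the rate
$$\Theta\Big(\frac Hn+\delta\min\Big\{\nu,\frac1{\sqrt n}\Big\}+M\min\{1,\nu\}\Big).$$
Noise reduces the cost of truncation, but recovering the guarantee of SGD takes $\sigma\gtrsim\varepsilon G\sqrt T$.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results for T-SGD and NT-SGD with their parameter ranges, and Section 6 concludes. The proofs are in the Appendix.

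## 2 Related work

**Gradient sparsification.** Sparsified SGD has mainly been analyzed as an optimizer (Alistarh et al., 2018; Stich and Karimireddy, 2020). Biased compression without error feedback can prevent convergence (Karimireddy et al., 2019; Beznosikov et al., 2023). Those examples concern the training loss. The closest work on generalization is Zhou et al. (2021), and we know of no earlier matching bounds in terms of the cut rate.

**Noisy gradient methods.** Mou et al. (2018) proved the $\sqrt T/(n\sigma)$ bound for Langevin dynamics that Zhou et al. adapt to NT-SGD. We borrow their device of hiding the steps at which one example is used. We apply it only to the difference between the truncated and untruncated runs.

**Generalization via uniform stability.** Hardt et al. (2016) proved the $O(H/n)$ bound for SGD using the uniform stability of Bousquet and Elisseeff (2002). Zhang et al. (2022) showed that this stability bound is tight. Shin and Park (2026) show that another discontinuous operation, deterministic rounding, can damage stability on smooth convex losses. Our upper bound uses a second-moment argument of Feldman and Vondrák (2018), applied to gradients as in Lei (2023).

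**Lower bounds in stochastic convex optimization.** Gradient methods can overfit on non-smooth convex losses (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025; Burla and Livni, 2026). We use two ideas from this literature. One is the family of nearly orthogonal directions of Feldman (2016). The other is to record the sample in the iterate and decode it with a maximum of affine functions, as in Schliserman et al. and Livni. On smooth losses, stability prevents such a decoder from moving SGD far. The new ingredients here are the amplification of the decoder by truncation and a way to preserve the record under noise.

## 3 Background and Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal P$. The empirical and population risks are $\mathcal L_S(w)=\frac1n\sum_i\ell(w,z_i)$ and $\mathcal L_{\mathcal P}(w)=\mathbb E_z\ell(w,z)$.

**Assumption 1.** $\|\nabla\ell(w,z)\|\le G$ for all $w$ and $z$.

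**Assumption 2.** The loss is bounded below, and each $\ell(\cdot,z)$ has an $L$-Lipschitz gradient.

**Assumption 3.** Each $\ell(\cdot,z)$ is convex.

The first two assumptions are those of Zhou et al., so our lower bounds also hold for their larger class. Our upper bounds use convexity.

**Gradient truncation.** The vector $\mathrm{GT}(g)$ keeps the entries with $|g_i|\ge\kappa$ and sets the others to zero. Here $\kappa$ is the largest threshold for which $\|\mathrm{GT}(g)\|^2\ge(1-\varepsilon^2)\|g\|^2$. Thus $\|g-\mathrm{GT}(g)\|\le\varepsilon\|g\|$, and a nonzero entry $g_i$ is kept if and only if
$$\sum_{j:\,|g_j|\le|g_i|}g_j^2>\varepsilon^2\|g\|^2. \tag{1}$$
As in the generalization theorems of Zhou et al., the batch size is one. From a fixed $w_0$,
$$w_{t+1}=w_t-\eta\,\mathrm{GT}\big(\nabla\ell(w_t,z_{i_t})\big)+\eta\sigma\xi_t,\qquad 0\le t<T, \tag{2}$$
where the $i_t$ are uniform on $[n]$ and $\xi_t\sim\mathcal N(0,\mathbb I)$, all independent. T-SGD is the case $\sigma=0$. Their more general noise scale $\eta^{1/2+\beta}\sigma$ is obtained by replacing $\sigma$ with $\eta^{\beta-1/2}\sigma$.

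**Generalization and stability.** Write $\mathrm{err}=\mathbb E[\mathcal L_{\mathcal P}(w_T)-\mathcal L_S(w_T)]$. Let $\mathcal E$ be the supremum of $|\mathrm{err}|$ over all dimensions, initial points, distributions and losses satisfying Assumptions 1–3.

The uniform stability is the supremum of $\mathbb E[\ell(w_T,z)-\ell(w_T',z)]$ over $z$ and over runs on two datasets differing in one example. It bounds $|\mathrm{err}|$. Let $\mathcal U$ be its supremum over the same class.

For $\eta\le1/L$, the map $x\mapsto x-\eta\nabla\ell(x,z)$ is nonexpansive (Hardt et al., 2016).

**Notations.** Throughout, $n\ge2$, $0<\varepsilon\le1/2$, $\eta\le1/L$ and $H\ge1$. The quantities $H,\delta,M,\nu$ are as in Section 1, and $n_*=\min\{n,T\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

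## 4 Truncated SGD (T-SGD)

**Theorem 1.** For T-SGD,
$$\mathcal E\asymp\frac{G^2}{L}\Big(\frac Hn+M\,\frac{n_*}{n}\Big).$$
The lower bound holds in dimension $O(n)$.

For the upper bound, T-SGD stays within distance $\delta G/L$ of SGD, so we expand the loss around the SGD iterate. The first-order term contributes little because the gradients of SGD generalize. This leaves the second-order term $M$.

For the lower bound, consider two coordinates whose gradient entries are almost equal, with the threshold falling between them. SGD moves both by almost the same amount. T-SGD moves only one, and an arbitrarily small perturbation decides which. Many such pairs together let the recorded sample choose a direction of drift.

**Corollary 1.** For T-SGD:

1. If $H\le n$, then $\mathcal E$ has the same order as for SGD if and only if $\varepsilon\lesssim(Hn_*)^{-1/2}$. For $T=n$ and $\eta=1/(L\sqrt n)$, this is $\varepsilon\lesssim n^{-3/4}$.
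2. If $\eta=1/(L\sqrt T)$, $\varepsilon=1/(2\sqrt T)$ and $T\le n^2$, then $\mathcal E\asymp (G^2/L)\min\{1,T/n\}$.

Both parts follow by substitution. For $L=1$, the second uses the largest cut rate admitted by the convergence theorem of Zhou et al. At that cut rate, the order $T/n$ of their non-convex bound is attained by a convex loss for $T\le n$, whereas SGD has error $O(\sqrt T/n)$.

We next show that uniform stability cannot give Theorem 1.

**Theorem 2.** For T-SGD,
$$\mathcal U\asymp\frac{G^2}{L}\Big(\frac Hn+\delta\,\frac{n_*}{n}\Big).$$

For $T\ge n$, the hypothesis $\varepsilon=O(1/n)$ is therefore exactly what is needed to retain the stability of SGD. Generalization tolerates a larger cut rate.

A gap between training and test loss need not mean a poor test loss. The last result of this section shows that truncation can cause both.

**Theorem 3 (Overfitting).** Let $n\ge C$, $T\ge Cn\log n$ and $\rho>0$. There is an instance satisfying Assumptions 1–3 on which $w_0$ and the output of SGD have excess population risk at most $\rho$, while T-SGD satisfies
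$$\mathbb E\,\mathcal L_{\mathcal P}(w_T)-\inf\mathcal L_{\mathcal P}\gtrsim \frac{G^2}{L}M .$$

## 5 Noisy Truncated SGD (NT-SGD)

We now take $\sigma\ge G$. For $\varepsilon\le1/2$, this is implied by the step-size condition in the NT-SGD generalization theorem of Zhou et al.

**Theorem 4.** For NT-SGD with $\sigma\ge G$,
$$\mathcal E\lesssim\frac{G^2}{L}\Big(\frac Hn+\delta\min\Big\{\nu,\frac1{\sqrt n}\Big\}+M\min\{1,\nu\}\Big).$$
The first two terms are necessary for every $\varepsilon$. If $\varepsilon\ge C(\log n)^3/\sqrt n$, the whole bound is tight, in dimension $O(n\log n)$.

The second term comes from drifting along the sampling error of the mean gradient. That error has size $1/\sqrt n$, so the term saturates. The third term comes from learning a little about many individual examples.

At any fixed cut rate and for large $n$, Theorem 4 gives
$$\mathcal E\asymp G^2\eta T\big(1/n+\min\{1,\nu\}\big).$$
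The factor $G^2\eta T$ is the most that the gradient steps can change a loss, and it plays the role of the uniform loss bound assumed by Zhou et al. Their factor $\nu$ thus cannot be improved by assuming smoothness and convexity. Without truncation, those assumptions replace it by $1/n$.

**Corollary 2.** Let $\sigma\ge G$ and $\varepsilon\ge C(\log n)^3/\sqrt n$. The worst-case error of NT-SGD has the same order as that of SGD if and only if $\sigma\gtrsim\varepsilon G\sqrt T$.

Indeed, the second term is $O(H/n)$ exactly when $\varepsilon\nu\lesssim1/n$, and then so is the third. The condition says that the noise accumulated in one coordinate, $\eta\sigma\sqrt T$, must be comparable to the whole displacement $\varepsilon G\eta T$ that truncation can cause.

## 6 Conclusions

On smooth convex losses, truncation has a worst-case generalization cost that grows with the cut rate. For small cut rates, the cost for T-SGD is quadratic in $\varepsilon$, although the loss of stability is linear. Noise reduces the cost at the rate known from Langevin dynamics.

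These are worst-case statements, and they do not conflict with good test accuracy on particular networks. We have not determined the rate for $0<\sigma<G$, or whether the third term of Theorem 4 is necessary for $\varepsilon$ below $(\log n)^3/\sqrt n$.

## Appendix A: Common Tools for Sections 4 and 5

Truncation commutes with positive scaling, so we rescale to $G=L=1$. Then $H=\eta T$. Let $N_i$ be the number of steps that use index $i$, and let $I=\{i:N_i>0\}$, so that $|I|\le n_*$.

For a random function $\phi(z)$ determined by the run, define
$$\operatorname{gap}(\phi)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(\mathbb E_z\phi(z)-\phi(z_i)\big)\Big].$$
Terms with $i\notin I$ have mean zero, so the sum may be restricted to $I$.

### A.1 Comparison with the untruncated run

**Lemma 1.** Put $\tau=n_*/n$ if $\sigma=0$, and $\tau=\min\{1,\nu\}$ if $\sigma\ge1$. Then
$$|\mathrm{err}|\lesssim \frac Hn+\delta\min\Big\{\tau,\frac{\sqrt{n_*}}n\Big\}+M\tau .$$

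*Proof.* Let $x_t$ be the untruncated run with the same initial point, indices and noise. Nonexpansiveness gives $\|w_T-x_T\|\le\delta$. It also shows that replacing $z_i$ moves $x_T$ by at most $2\eta N_i$. Hence $|\operatorname{gap}(\ell(x_T,\cdot))|\le2H/n$.

**Part 1: A bound for small corrections.** Suppose that, on the set $\|x-w\|\le\delta$, a function $\phi(x,w,z)$ is $O(1)$-Lipschitz in $x$ and satisfies $|\phi|\le B$. We claim that
$$|\operatorname{gap}(\phi(x_T,w_T,\cdot))|\lesssim H/n+B\tau. \tag{3}$$

Fix $i$. Draw $j_t$ uniformly from $[n]\setminus\{i\}$. Independently, set $i_t=i$ with probability $1/n$, and $i_t=j_t$ otherwise. Define $\hat x_0=w_0$ and
$$\hat x_{t+1}=\hat x_t-\eta\nabla\ell(\hat x_t,z_{j_t})+w_{t+1}-w_t+\eta\,\mathrm{GT}(\nabla\ell(w_t,z_{j_t})).$$
The sequence $x_t$ obeys the same recursion with $i_t$ in place of $j_t$. By nonexpansiveness, $\|\hat x_T-x_T\|\le4\eta N_i$, and $\|\hat x_T-w_T\|\le\delta$ for every path $(w_t)$. Replacing $x_T$ by $\hat x_T$ in the $i$-th term of the gap therefore costs $O(H/n)$.

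Now $\hat x_T$ is a function of the sequence $(w_t,j_t)_t$ and the examples other than $z_i$. Given $S$, let $Q$ be the law of this sequence, and let $Q_0$ be its law when every step uses $j_t$. Under $Q_0$ the sequence is independent of $z_i$, so the $i$-th term has mean zero. It remains to show that $\mathrm{TV}(Q,Q_0)\lesssim\tau$.

For $\sigma=0$, this distance is at most $\Pr(N_i>0)\le n_*/n$. For $\sigma\ge1$, each transition under $Q$ mixes the Gaussian transition of $Q_0$, with weight $1-1/n$, and a translate of it by at most $2\eta$. Its $\chi^2$-divergence from the transition of $Q_0$ is at most $(e^{4/\sigma^2}-1)/n^2$. The chain rule gives $\mathrm{KL}(Q\|Q_0)\lesssim\nu^2$, and Pinsker's inequality proves (3).

If $\delta>1$, apply (3) to $\ell(w,z)-\ell(x,z)$ with $B=\delta=M$. This proves the lemma in that case.

If $\delta\le1$, write
$$\ell(w,z)-\ell(x,z)=\phi_1+\phi_2,\qquad \phi_1=\langle\nabla\ell(x,z),w-x\rangle .$$
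Both terms are $O(1)$-Lipschitz in $x$, with $|\phi_1|\le\delta$ and $|\phi_2|\le\delta^2/2$. Apply (3) to each. It then suffices to prove also that $|\operatorname{gap}(\phi_1)|\lesssim (\delta\sqrt{n_*}+H)/n$.

**Part 2: The first-order term.** Fix the indices and the noise. Put $\bar g(x,z)=\nabla\ell(x,z)-\nabla\mathcal L_{\mathcal P}(x)$, which has norm at most $2$ and is $2$-Lipschitz in $x$. Let $x_T^{(i)}$ be the output after replacing $z_i$ by an independent copy $z_i'$, and set $g_i=\mathbb E_{z_i'}\bar g(x_T^{(i)},z_i)$.

Write $\mathbb E_i$ for expectation over $z_i$. Then $\mathbb E_ig_i=0$ and $\|g_i-\bar g(x_T,z_i)\|\le4\eta N_i$. For $j\ne i$, changing $z_j$ changes $g_i$ by at most $4\eta N_j$. Therefore
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E_jg_i,\;g_j-\mathbb E_ig_j\rangle\le16\eta^2N_iN_j .$$
It follows that $\mathbb E\|\sum_{i\in I}g_i\|^2\le4n_*+16H^2$, and hence
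$$\mathbb E\Big\|\sum_{i\in I}\bar g(x_T,z_i)\Big\|\le2\sqrt{n_*}+8H .$$
Multiplying by $\delta/n$ bounds $|\operatorname{gap}(\phi_1)|$ as required. ∎

### A.2 Steering by truncation

Our lower-bound instances have finitely many examples, whose losses are convex, $1$-Lipschitz and $\frac12$-smooth. They contain linear terms, so they need not be bounded below.

To restore Assumption 2, compose each loss with a convex nondecreasing function that is bounded below, equals the identity on $[-R',\infty)$, and has second derivative at most $1/2$. Since $\|w_t-w_0\|$ is at most $H$ plus the norm of the accumulated noise, the effect on $\mathrm{err}$ vanishes as $R'\to\infty$, by dominated convergence. We omit this modification from now on.

The one-dimensional loss $-\zeta w$, with $\zeta$ a uniform sign, is unaffected by truncation and has $\mathrm{err}=H/n$. Thus, for every $\sigma$,
$$\mathcal E\ge H/n. \tag{4}$$
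In particular, an additive error of $O(H/n)$ in any other lower bound costs only a constant factor.

A *register* $h\in\mathbb R^q$ is stored in $q$ pairs of coordinates, as $h_l=(w_{l,+}-w_{l,-})/\sqrt2$. The quantities $w_{l,+}+w_{l,-}$ are its *pair sums*.

**Lemma 2.** Let $w$ contain a coordinate $y$ and a register $h\in\mathbb R^q$. Let $A\in\mathbb R^k$ be a linear function of the other coordinates. Fix an interval $J$, vectors $u_s\in\{\pm1\}^q$ for $s\in\{\pm1\}^k$, and $\gamma,R>0$. Put $a=\varepsilon\sqrt2/(3\sqrt q)$.

There is a convex $\Psi\ge0$, with bounded gradient and Hessian, such that the following holds for all sufficiently small $\mu>0$. Consider the *driver loss*
$$-\frac y2-\Big(a-\frac{\mu}{\sqrt2}\Big)\sum_l(w_{l,+}+w_{l,-})+\mu\Psi(w).$$
Whenever $\|w\|\le R$, $\min_j|A_j|\ge\gamma$ and $\operatorname{dist}(y,\partial J)\ge\gamma$, a truncated gradient step has exactly these effects:

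1. It increases $y$ by $\eta/2+O(\mu)$.
2. It adds $(\eta\varepsilon/3)\,u_{\operatorname{sign}A}/\sqrt q$ to $h$ if $y\in J$, and leaves $h$ unchanged otherwise.
3. It increases each pair sum by an amount that depends only on whether $y\in J$.

Item 2 remains true if the linear part of the loss is negated.

*Proof.* Write $J=[y_-,y_+]$, and omit below any term with an infinite endpoint. Let
$$\Psi_0=\max\Big\{0,\ \Lambda^2(y-y_+),\ \Lambda^2(y_--y),\ \max_s\big[\Lambda\langle s,A\rangle-\langle u_s,h\rangle\big]\Big\}.$$
For large $\Lambda$, a single affine piece is maximal in a ball of fixed radius around each admissible $w$. It is the piece $s=\operatorname{sign}A$ when $y\in J$, and a piece involving only $y$ otherwise. Let $\Psi$ be the convolution of $\Psi_0$ with a smooth probability density supported in a smaller ball. At admissible points, $\nabla\Psi=\nabla\Psi_0$.

The gradient $g$ of the driver loss satisfies $\|g\|^2=\frac14+\frac49\varepsilon^2+O(\mu)$. Since $\varepsilon\le1/2$,
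$$\tfrac29\varepsilon^2<\varepsilon^2\big(\tfrac14+\tfrac49\varepsilon^2\big)<\tfrac49\varepsilon^2 .$$
Suppose $y\in J$. Each pair has gradient entries $-a$ and $-a+\sqrt2\mu$, and the first is at $w_{l,+}$ exactly when $(u_{\operatorname{sign}A})_l=1$. Since $qa^2=\frac29\varepsilon^2$, rule (1) keeps the $y$ entry and the entries $-a$, and drops all others. So $h_l$ moves by $\eta a/\sqrt2$ in the required direction.

If $y\notin J$, all $2q$ entries of the register are equal and are kept. The entries outside $y$ and the register are $O(\mu)$ and are dropped.

Negating the linear part makes the other member of each pair the larger one and reverses its motion. The change in $h$ is the same. ∎

We call the change in item 2 a *push*.

### A.3 The main construction

We use one construction in two regimes.

- **Noiseless regime:** $\sigma=0$ and $n_*\ge C$. Set $k=n$ and $m=1$.
- **Noisy regime:** $\sigma\ge1$, $\nu\ge C/\sqrt n$ and $\varepsilon\ge C(\log n)^3/\sqrt n$. Set $k=\lceil n\min\{1,\nu\}^2\rceil$ and $m=\lceil C_1\log n\rceil$, where the absolute constant $C_1$ is chosen before $C$.

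Let $r=\eta\sigma\sqrt T$. In the noisy regime $n$ is large, $T\ge C^2n$, and
$$r=\frac{H}{n\nu},\qquad r\sqrt k\lesssim \frac H{\sqrt n}. \tag{5}$$

The examples first write to a memory. Its signs are then copied through $m$ registers, which makes them insensitive to further noise. The final signs select a direction of drift, and a penalty charges every example that disagrees with them. A clock delays this penalty until it is too late to undo the drift.

**Coordinates.** There is a clock $y$, a memory $A^0\in\mathbb R^k$ of ordinary coordinates, registers $A^1,\dots,A^m\in\mathbb R^k$, and a register $h\in\mathbb R^q$ with $q=64k$. Put
$$d=\frac{\eta\varepsilon}{3\sqrt k},\qquad D=\frac\delta{18},\qquad b=\frac T{10m}.$$
Initially every $A^i_j$ equals $d/2$, while $y$, $h$ and all pair sums are zero.

Choose unit vectors $v_s\in\{\pm1/\sqrt q\}^q$, indexed by $s\in\{\pm1\}^k$, with $\langle v_s,v_{s'}\rangle\le1/4$ for $s\ne s'$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $4^ke^{-q/32}<1$.

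**Drivers.** These examples have losses from Lemma 2.

- Driver $i\le m$ has probability $1/(3m)$. It adds $d\operatorname{sign}A^{i-1}$ to $A^i$ when $2y/\eta\in[T/4+(2i-1)b,\ T/4+2ib]$.
- Driver $m+1$ has probability $1/3$. It adds $(\eta\varepsilon/3)v_{\operatorname{sign}A^m}$ to $h$ when $2y/\eta\ge T/2$.

*Stage $i$* is the set of times at which the clock condition of driver $i$ holds. When $\sigma=0$, shift the endpoints slightly so that none is an integer.

**Writers.** With probability $1/3$ the example is a *writer* $(j,\zeta)$, uniform on $[k]\times\{\pm1\}$. We call $j$ its address. Its loss is $-y/2-\zeta A^0_j/2+F(w,(j,\zeta))$, where
$$\alpha_s(w)=y-\frac H2+\frac{\langle v_s,h\rangle-D/2}{100},\qquad K_{j,\zeta}=\{w:\alpha_s(w)\le0\text{ whenever }s_j\ne\zeta\},$$
$$F(w,(j,\zeta))=\tfrac1{100}\operatorname{Hub}\big(\operatorname{dist}(w,K_{j,\zeta})\big).$$
Here $\operatorname{Hub}(x)=x^2/2$ for $x\le1$, and $x-1/2$ otherwise. Thus $100F$ is the Moreau envelope of the distance to a convex set, so it is convex, $1$-Lipschitz and $1$-smooth. We set $F=0$ for drivers.

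By (1), a writer's $y$ and $A^0_j$ entries are always kept. The two entries of $\nabla F$ in any pair are opposite, so they are kept or dropped together. Hence $F$ never changes a pair sum.

**The ideal run.** The *ideal run* uses the same examples, indices and noise, but omits $F$. Its clock advances by exactly $\eta/2$ plus noise, and items 2 and 3 of Lemma 2 apply at every driver step. Let $s^*=\operatorname{sign}A^m$ at time $T$ in this run.

The sign $s^*_j$ is a nondecreasing function of the path of $A^0_j$, and hence of each writer's sign at address $j$. Call a writer in the sample *pivotal* if changing its sign changes $s^*$ at its address.

**Lemma 3.** In either regime, $\gamma,R,\mu$ can be chosen so that
$$\mathrm{err}\ge cM\Pr(z_1\text{ is a pivotal writer})-O\Big(\frac{M\sqrt{n_*}+H}{n}\Big).$$

*Proof.* **Part 1: A good event.** Let $\mathcal G$ be the event that the ideal run has the following properties.

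- **(G1)** At all times, the accumulated noise has magnitude at most $\min\{D/10^4,\eta b/8\}$ in $y$, and at most $D/100$ in every $\langle v_s,h\rangle$.
- **(G2)** For each $i\le m$, the number of pushes in stage $i$, times $d$, exceeds $d/2$ plus the largest magnitude of noise ever accumulated in an entry of $A^i$.
- **(G3)** The number of pushes in stage $m+1$ is within $1\%$ of $T/6$.
- **(G4)** $\operatorname{sign}A^m=s^*$ throughout stage $m+1$.
- **(G5)** The conditions of Lemma 2 hold at all times, with margin $2\gamma$ and radius $R-2H$.

In the noiseless regime, (G1) and (G4) always hold. So does (G5) for small $\gamma$ and large $R$, because of the initial offset $d/2$. The push counts have means of order $T$ and variances $O(T+T^2/n)$. Chebyshev's inequality gives $\Pr(\mathcal G^c)\lesssim1/n_*$.

In the noisy regime we show that $\Pr(\mathcal G^c)\le n^{-2}$. By the Gaussian maximal inequality and a union bound, except with probability $n^{-3}$, the accumulated noise is always $O(r\sqrt{\log n})$ in $y$ and in each register entry. On the same event it is $O(r\sqrt{k+\log n})$ along each $v_s$. By (5), both bounds are $O(H\sqrt{(\log n)/n})$, which gives (G1).

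Apply Chernoff bounds first to the sample and then to the indices. Except with probability $n^{-3}$, they give (G3) and at least $cT/m^2$ pushes in each stage $i\le m$. Since $dT/m^2\gtrsim r\varepsilon\sqrt n/m^2$, the assumption on $\varepsilon$ gives (G2). Property (G5) has probability tending to one as $\gamma\to0$ and $R\to\infty$, because every transition has a density.

For (G4), fix the sample, the indices and a clock path satisfying (G1). The clock is then accurate to $b/4$ steps. Fix $j$ and $2\le i\le m$. There is a deterministic time after the last push of $A^{i-1}$ such that stage $i$ lies between $b/3$ and $2b$ steps later.

From that time on, $A^{i-1}_j$ is a Gaussian random walk. Whatever its starting value, it keeps one sign throughout stage $i$ with probability at least an absolute $c_0>0$. This remains true given the noise in $A^0,\dots,A^{i-2}$. The probability that it fails for every $i$ is therefore at most $(1-c_0)^{m-1}\le n^{-4}$.

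If it succeeds once, (G2) shows that $A^i_j$ keeps that sign from the end of stage $i$ onward. By induction, so does each later register after its own stage. A union bound over $j$ gives (G4).

**Part 2: The penalty at time $T$.** Work on $\mathcal G$, with $\mu$ sufficiently small. In the ideal run, $\langle v_s,h\rangle\le1.02D$ for every $s$ and every time. Hence at time $t$,
$$\alpha_s\le-\eta(T-t)/2+0.0053D .$$
By induction and Lemma 2, as long as $\eta(T-t)\ge D/50$, the penalty vanishes and the true run equals the ideal run, apart from an $O(\mu)$ error in $y$.

During the remaining steps, $F$ moves $(y,h)$ by at most $D/5000$ in total. The clock stays well inside stage $m+1$, so all pushes still agree with the ideal run.

At time $T$, the ideal run has $\alpha_{s^*}\in[0.0047D,0.0053D]$ and $\alpha_s\le-0.002D$ for $s\ne s^*$. The true run therefore satisfies
$$\alpha_{s^*}(w_T)\in[0.004D,\,0.006D],\qquad \alpha_s(w_T)<0\quad(s\ne s^*).$$
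The gradients of the $\alpha_s$ have positive inner products, so projecting onto $\{\alpha_{s^*}\le0\}$ decreases every $\alpha_s$. Consequently
$$F(w_T,(j,\zeta))=f\cdot\mathbf 1\{s_j^*\ne\zeta\},$$
where the random number $f\asymp M$ is the same for all writers.

**Part 3: The gap.** Write $z_i=(j_i,\zeta_i)$ when $z_i$ is a writer, and define
$$X=\frac1n\sum_{i\in I,\ z_i\text{ writer}}\zeta_is^*_{j_i},\qquad W=\frac1n\sum_{i\in I}\Big(\frac13-\mathbf 1\{z_i\text{ is a writer}\}\Big).$$
On $\mathcal G$, the sum over $I$ that defines $\operatorname{gap}(F)$ equals $f(X+W)/2$. Also $\mathbb EW^2\le n_*/n^2$.

Condition on the indices, the clock noise, and the type and address of every example. The contributions to $X$ from different addresses are then independent, and their second moments sum to at most $n_*/n^2$. So the conditional variance of $X$ is at most $n_*/n^2$.

By monotonicity, the conditional mean $\bar X$ lies in $[0,n_*/n]$, and $\mathbb E\bar X=\Pr(z_1\text{ is a pivotal writer})$. The contribution of $\mathcal G$ to $\operatorname{gap}(F)$ is thus at least
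$$cM\,\mathbb E[\bar X\mathbf 1_{\mathcal G}]-O(M\sqrt{n_*}/n)\ \ge\ cM\,\mathbb E\bar X-O(M\sqrt{n_*}/n).$$

It remains to check that all other contributions are $O(H/n)$.

- The term $-y/2$ is common to all examples and contributes zero.
- The terms $\mu\Psi$ contribute $O(\mu)$.
- The other linear terms involve only $A^0$ and the pair sums. In the ideal run, replacing $z_i$ changes each of them by $O(\eta N_i)$, so their gap there is $O(H/n)$. Their true values agree with the ideal ones on $\mathcal G$ and always differ by at most $2H$.

Finally, consider $\mathcal G^c$. The penalty is at most $|y_T|+\|h_T\|$. In the noiseless regime this is $O(H)$, so the penalty and the discrepancy in the linear terms contribute $O(H(n_*/n)\Pr(\mathcal G^c))=O(H/n)$. In the noisy regime it is $O(H)$ in mean square, by (5). Cauchy–Schwarz then bounds the same contributions by $O(H\sqrt{\Pr(\mathcal G^c)})=O(H/n)$. ∎

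### A.4 A four-dimensional instance

We also need an instance with coordinates $y$ and $A$ and a one-entry register $h$. With probability $1/2$, the example is a driver with $J=\mathbb R$ that adds $(\eta\varepsilon/3)\operatorname{sign}A$ to $h$. Otherwise it is a writer with a uniform sign $\zeta$ and loss
$$-\zeta(A+\sqrt2\,h)/2 .$$
A writer's three nonzero gradient entries have equal magnitude, so all are kept.

## Appendix B: Proofs for Section 4

**Proof of Theorem 1.** For the upper bound, apply Lemma 1. If $\delta\le1$, then $2\delta\sqrt{n_*}\le1+\delta^2n_*\le H+Mn_*$. If $\delta>1$, then $\delta\sqrt{n_*}\le Mn_*$. In both cases the middle term is absorbed.

For the lower bound, (4) suffices when $n_*<C$, because $M\le H$. Otherwise use the noiseless regime. The example $z_1$ is a pivotal writer whenever:

- it is a writer, and no other writer has its address;
- stage 1 contains a push;
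- it is used during the first $\lfloor T/4\rfloor$ steps.

The first two conditions hold together with constant probability. The third is independent of them and has probability $\gtrsim n_*/n$. Lemma 3 gives $\mathrm{err}\ge cMn_*/n-O((M\sqrt{n_*}+H)/n)$. Since $n_*\ge C$, combining this with (4) proves the theorem. ∎

**Proof of Theorem 2.** Couple two runs whose datasets differ at index $i$. If $N_i=0$, they coincide. Otherwise, comparison with their untruncated runs bounds their distance by $2\eta N_i+2\delta$. Taking expectations gives the upper bound.

For the lower bound, use Section A.4 with $A$ initially $\eta/4$. Then $|A|\ge\eta/4$ at all times, so Lemma 2 always applies. Let each dataset consist of $n-1$ drivers and one writer, with sign $+1$ in the first dataset and $-1$ in the second. Evaluate both outputs on the loss $(A+\sqrt2h)/2$.

The writer's own steps contribute $\gtrsim H/n$ to the expected difference. After the writer is first used, every driver step increases the difference in $h$ by $2\eta\varepsilon/3$. For $T\ge2$, the expected number of such steps is
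$$\Big(1-\frac1n\Big)\sum_{t<T}\Big(1-\Big(1-\frac1n\Big)^t\Big)\gtrsim \frac{Tn_*}{n}.$$
This gives the term $\delta n_*/n$. For $T=1$, that term is at most $H/n$. ∎

**Proof of Theorem 3.** Modify Section A.3 as follows. Take $k=100n^2$ and $D=\delta/6$, and remove $A^1,\dots,A^m$.

With probability $1/2$, the example is a driver with $J=\mathbb R$ that pushes $h$ along $v_{\operatorname{sign}A^0}$. Its linear part is multiplied by a uniform sign, which is part of the example. Otherwise the example is a writer with loss $-\zeta A^0_j/2+F$, where $F$ is now defined using $\alpha_s=\langle v_s,h\rangle-D/2$.

The linear terms have population mean zero. Hence $\mathcal L_{\mathcal P}=\mathbb E_zF+\mu\Psi/2\ge0$, and $\mathcal L_{\mathcal P}(w_0)=O(\mu)$. Under SGD, $h$ moves by only $O(\mu)$, so the population risk remains $O(\mu)$.

With probability at least $1/2$, the following all hold:

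- the writers in the sample have distinct addresses;
- every example is used in the first $T/100$ steps;
- between $0.48T$ and $0.51T$ driver steps follow.

Consider T-SGD on this event. During the first $T/100$ steps, $\|h\|\le0.02D$. Afterwards $s^*=\operatorname{sign}A^0$ is constant and agrees with every writer in the sample. For $s\ne s^*$,
$$\langle v_s,h\rangle\le0.02D+1.02D/4<D/2 .$$
By induction, no training penalty is ever active.

At the end, $\langle v_{s^*},h_T\rangle\ge0.94D$. A quarter of the population consists of writers that disagree with $s^*$, and each has penalty at least $\operatorname{Hub}(0.44D)/100\gtrsim M$. Taking $\mu$ small completes the proof. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 4.** The upper bound follows from Lemma 1, and the first term of the lower bound is (4).

**Part 1: The second term.** We may assume $T\ge2$, since otherwise $\delta\nu\le H/n$. Use Section A.4 with $w_0=0$. As $\gamma\to0$ and $R\to\infty$, with $\mu$ sufficiently small, Lemma 2 applies at every $t\ge1$ with probability tending to one. Fix the symmetric choice of mollifier, so that the driver does not change $h$ at $w_0=0$.

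The driver's linear terms contribute $O(H/n)$, as in Lemma 3. Put $\zeta_i=0$ for drivers, let $\bar\zeta=\frac1n\sum_i\zeta_i$, and let $\pi$ be the fraction of drivers in $S$. The writers contribute $\frac12\mathbb E[\bar\zeta(A_T+\sqrt2h_T)]$. Their own steps add a nonnegative amount to this expectation, and the noise increments add zero. Therefore
$$\mathcal E\ge\frac{\eta\varepsilon}{3\sqrt2}\sum_{t=1}^{T-1}\mathbb E[\pi\bar\zeta\operatorname{sign}A_t]-O(H/n). \tag{6}$$

Fix $S$ with $\bar\zeta>0$; the other sign is symmetric. The law of $\zeta_{i_t}$ is a mixture of the constant $1$, with weight $\bar\zeta$, and a symmetric law. Hence $A_t=\eta K/2+Z$, where $K\sim\mathrm{Bin}(t,\bar\zeta)$.

Given the mixture choices, $Z$ is a Gaussian of variance $v^2=\eta^2\sigma^2t$ plus an independent symmetric variable of variance at most $v^2/4$. Its density on $[-v,v]$ is therefore $\gtrsim1/v$. Using $\sigma\sqrt t\ge1$,
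$$\mathbb E[\operatorname{sign}A_t\mid S]=\Pr(|Z|<\eta K/2\mid S)\gtrsim\mathbb E\min\Big\{1,\frac K{\sigma\sqrt t}\Big\}\gtrsim\min\Big\{1,\frac{\bar\zeta\sqrt t}\sigma\Big\}.$$
Thus every summand in (6) is nonnegative. With constant probability, $|\bar\zeta|\ge c/\sqrt n$ and $\pi\ge1/4$. Each summand with $t\ge T/2$ is therefore $\gtrsim\min\{1/\sqrt n,\nu\}$. Together with (4), this proves the second term.

**Part 2: The third term.** If $\nu<C/\sqrt n$, then $M\nu\lesssim\delta\min\{\nu,1/\sqrt n\}$, so Part 1 suffices. Otherwise use the noisy regime of Section A.3. By Lemma 3 and (4), it is enough to prove
$$\Pr(z_1\text{ is a pivotal writer})\gtrsim\min\{1,\nu\},$$
since the error $O(M/\sqrt n)$ is absorbed when $C$ is large.

Condition on $z_1$ being a writer with address $j$. Let $t_0=\lfloor T/4\rfloor$, and let $N$ count the uses of $z_1$ before time $t_0$. Since $T\ge C^2n$, we have $N\ge T/(10n)$ with probability at least $0.9$.

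Properties (G1) and (G2) hold with probability $1-O(n^{-2})$. They involve neither the writers' signs nor the noise in $A^0$. When they hold, stage 1 begins after $t_0$, and any sign that $A^0_j$ keeps throughout stage 1 equals $s^*_j$.

*Case $\nu\ge1$.* Here $k=n$, so with probability at least $2/3$ no other writer has address $j$. Since $r\le H/n$, the noise in $A^0_j$ stays below $H/(40n)$ in magnitude with probability bounded below by an absolute constant. This event is independent of the preceding ones.

On all these events, the contribution of $z_1$ to $A^0_j$ after time $t_0$ has magnitude at least $\eta N/2$. This exceeds the noise plus the initial offset, so $z_1$ is pivotal.

*Case $\nu<1$.* For $t\ge t_0$, write
$$A^0_j(t)=Y+\tfrac\eta2\zeta_1N_1(t)+U(t).$$
Here $Y$ is the Gaussian noise accumulated before $t_0$, and $N_1(t)$ counts the uses of $z_1$ before $t$. The term $U$ contains the initial offset, the later noise and the other writers.

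Given $S$, the contribution of the other writers is a random walk with a linear drift. Doob's inequality, followed by averaging over $S$, gives
$$\mathbb E\max_tU(t)^2\lesssim r^2+\frac{\eta^2T}k+\frac{H^2}{nk}\lesssim r^2,$$
because $\sigma\ge1$ and $k\ge n\nu^2$. Also $\mathbb E[\eta N_1(T)]=H/n\le r$. So, for an absolute constant $C_2$, with probability at least $1/2$ we have (G1), (G2), $N\ge T/(10n)$ and
$$\eta N_1(T)+\max_t|U(t)|\le C_2r .$$

Fix everything except $Y$ and $\zeta_1$ on this event. The function $Y\mapsto s^*_j(Y,-1)$ is nondecreasing and equals $\operatorname{sign}Y$ for $|Y|>C_2r$. It therefore changes sign at some $\theta\in[-C_2r,C_2r]$.

Changing $\zeta_1$ from $-1$ to $+1$ raises $A^0_j(t)$ by at least $\eta N$ for all $t\ge t_0$. Hence
$$s^*_j(Y,+1)\ge s^*_j(Y+\eta N,-1),$$
and $z_1$ is pivotal whenever $Y\in(\theta-\eta N,\theta)$.

This interval lies in $[-2C_2r,2C_2r]$, and $Y$ is an independent centered Gaussian with standard deviation of order $r$. The interval therefore has probability $\gtrsim\eta N/r\gtrsim H/(nr)=\nu$. ∎
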